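\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An Exact Criterion for a Physical Device to Be Universal for Temporal Information Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when copies of one fixed dynamical device, connected only through constant gains and biases, can approximate every fading memory filter. The device may be any stable real analytic system with finitely many state variables whose small-signal response depends on frequency. It is shown that there are exactly three obstructions: an affine steady-state characteristic, a finite-dimensional space of signals that the device cannot leave, and a complex frequency at which its nonlinearity cannot emit. If none is present then feedforward networks are universal, uniformly over all time. If one is present then even stable recurrent networks cannot square their input. In particular, such a device is universal if it generates a second harmonic at every frequency in the closed right half-plane. The criterion is made explicit for exactly solvable switch models, and for the dynamic molecular switch two layers are shown to be necessary and sufficient.
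\end{abstract}

\section{Main}

Neuromorphic hardware aims to compute with the dynamics that a physical device already has \cite{Wright22}. The designer can usually choose the number of devices and the gains and biases that connect them, but has little control over their equations of motion. The dynamic molecular switch (DMS) of \cite{Wang22} is an example. Nurdin and Nijhuis \cite{NN25} showed that its model is exactly solvable, is convergent and has fading memory. They observed that displacing and rescaling the input voltage produces a variety of responses. On this basis they proposed the DMS as a unit for deep feedforward and recurrent architectures, and suggested similar models for other devices. Their work leaves open what such architectures can compute, and which devices are suitable units.

For memoryless units the answer is classical. A continuous activation gives universal networks with one hidden layer exactly when it is not a polynomial \cite{LLPS93}, and universal deep networks exactly when it is not affine \cite{Kreinovich91,Gorban98}. Here we give the answer for units with memory. The contributions are
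\begin{enumerate}
\item[(i)] a necessary and sufficient condition for universality, valid for stable analytic devices of any state dimension with a frequency-dependent small-signal response,
\item[(ii)] a proof that stable feedback does not change this condition,
\item[(iii)] a sufficient condition that involves only second-harmonic generation, and
\item[(iv)] an explicit form of the criterion for switch models, together with the exact depth required by the DMS.
\end{enumerate}
The networks contain no delay lines, clocks, auxiliary filters or nonlinear readouts. Both the memory and the nonlinearity have to come from the device.

Earlier universality theorems for signals concern units of a prescribed form. Boyd and Chua \cite{BC85} used a stable linear system followed by a polynomial readout. The same division into a filter bank and a static nonlinear readout appears in networks with dynamic synapses \cite{MS00}, in liquid state machines \cite{MNM02}, and in the recent theorem for an atom in front of a mirror, which is proved in the limit where the atom responds linearly \cite{Ehlers26}. Universality is also known for echo state networks \cite{GO18} and, on finite time intervals, for neural oscillators \cite{LRM23} and chains of selective state-space layers \cite{Cirone24}. \'Alvarez-L\'opez, Ortega and Rossmannek \cite{AOR26} recently proved it over all time for continuous-time recurrent neural networks with any Lipschitz non-affine activation. In these models an instantaneous nonlinear operation is built into the architecture and the linear dynamics can be tuned. Savinson et al.\ \cite{SNML25} gave an exact criterion for physical neural networks, but for static maps. We know of no earlier criterion for a general dynamical device.

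The difficulty is that the memory and the nonlinearity of such a device are mixed. It offers neither a delay nor an instantaneous product, and the obvious way of obtaining either one requires the other. The proof resolves this in three stages. Stability of the device is first shown to imply that one particular quadratic operation can be applied to arbitrarily delayed signals. Hilbert's Nullstellensatz then yields instantaneous multiplication by certain polynomial expressions in the input. Finally, these expressions serve as a clock that is generated by the input itself, and this is enough to apply the Stone--Weierstrass theorem.

\section{Results}
\label{sec:results}

This section defines the devices and networks and states the results. The proofs are in the Methods section.

\textbf{Notation.} We write $\R_-=(-\infty,0]$ and $\C_+=\{s\in\C:\re s\geq0\}$, so that $\C_+$ is the \emph{closed} half-plane. A signal is a bounded continuous function on $\R$ or $\R_-$, and its value at time $t$ is written $V_t$. Spaces of signals carry the supremum norm. A causal map on signals on $\R$ also acts on signals on $\R_-$. An exponential polynomial is a finite sum $\sum_s\pi_s(t)e^{st}$ with polynomials $\pi_s$. It is bounded on $\R_-$ exactly when its exponents lie in $\C_+$ and $\pi_s$ is constant for $\re s=0$. In that case all its derivatives are bounded on $\R_-$.

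\subsection{Devices and networks}

Consider a system with a finite-dimensional state $x$, a scalar input voltage $V$ and a scalar output $Y$,
\begin{equation}
\dot x_t=f(x_t,V_t),\qquad Y_t=g(x_t,V_t),
\label{eq:device}
\end{equation}
where $f$ and $g$ are real analytic. Let $\cD$ be an open interval of operating voltages. A signal is \emph{admissible} if its values lie in a compact subset of $\cD$.

\begin{definition}
\label{def:device}
The system \eqref{eq:device} is a \emph{device} on $\cD$ if each admissible $V$ is assigned a bounded steady-state solution $x$, with output $Y=\Phi(V)$, such that:
\begin{enumerate}
\item The map $V\mapsto(x,Y)$ is causal, time-invariant and real analytic in the supremum norm.
\item $\Phi$ has fading memory. That is, on the signals with values in any fixed compact subset of $\cD$, the map $V\mapsto\Phi(V)_0$ is continuous for locally uniform convergence.
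\item For each constant voltage in $\cD$, the Jacobian $\partial_xf$ at the steady state is Hurwitz.
\end{enumerate}
\end{definition}

Every analytic system that has an equilibrium with Hurwitz Jacobian $A$ is a device on a small interval around the corresponding voltage. Indeed, with the equilibrium at $x=0$, the map
\begin{equation}
x\mapsto\int_0^\infty e^{A\theta}\big(f(x_{\cdot-\theta},V_{\cdot-\theta})-Ax_{\cdot-\theta}\big)\,d\theta
\label{eq:fixed-point}
\end{equation}
is analytic, and on small signals it is a contraction both in the supremum norm and in the norm $\sup_{t\leq0}e^{\epsilon t}|x_t|$ for small $\epsilon>0$.

The response $\phi(a)$ to a constant voltage $a\in\cD$ is the \emph{steady-state characteristic}. Around $a$ the device has a Volterra expansion \cite{BCD84,Rugh81}
\[
\Phi(a+V)=\phi(a)+\sum_{n\geq1}\Phi_n^a(V,\ldots,V),
\]
where $\Phi_n^a$ is symmetric and $n$-linear. We extend it to complex signals. The \emph{transfer functions} $H_n^a$ are defined by
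\[
\Phi_n^a(e^{s_1t},\ldots,e^{s_nt})=H_n^a(s_1,\ldots,s_n)\,e^{(s_1+\cdots+s_n)t},\qquad s_j\in\C_+,\ t\leq0 .
\]
They are rational in the $s_j$ and analytic in $a$, and they satisfy
\begin{equation}
\partial_aH_n^a(s_1,\ldots,s_n)=(n+1)H_{n+1}^a(s_1,\ldots,s_n,0),\qquad 2H_2^a(0,0)=\phi''(a).
\label{eq:bias}
\end{equation}
We say that the device \emph{has memory} if its small-signal response $H_1^a(s)$ is non-constant in $s$ for some $a\in\cD$.

The inputs are the bounded, slew-limited signals of \cite{BC85}. Fix $m\geq1$ and $L>0$, and let $\cU$ be the set of signals $u:\R\to[-1,1]^m$ whose components are $L$-Lipschitz. Their restrictions to $\R_-$ form a set $\cK$ of \emph{histories}, which is compact for locally uniform convergence. Put $(\sigma_tu)_\tau=u_{t+\tau}$ for $\tau\leq0$. A \emph{fading memory filter} is a map $u\mapsto(F(\sigma_tu))_{t\in\R}$ with $F:\cK\to\R$ continuous.

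\begin{definition}
A \emph{network} of $M$ copies of a device is given by
\begin{equation}
V=b+Bu+W\Phi(V),\qquad y=w_0+w_1^\top u+w_2^\top\Phi(V),
\label{eq:network}
\end{equation}
where $V=(V^1,\ldots,V^M)$, $\Phi$ acts on each component, and all coefficients are real constants. Every $V^j$ must be admissible for every $u\in\cU$.

The network is \emph{feedforward} if $W$ is strictly lower triangular. Its number of \emph{layers} is then the largest number of devices on a directed path. The device is \emph{universal} if for every continuous $F:\cK\to\R$ and every $\epsilon>0$ some feedforward network satisfies
\[
|y_t-F(\sigma_tu)|\leq\epsilon\qquad\text{for all }u\in\cU\text{ and }t\in\R .
\]
\end{definition}

For arbitrary $W$ we call the network \emph{stable} if three conditions hold: \eqref{eq:network} has a causal time-invariant solution $u\mapsto V(u)$; the map $\lambda\mapsto V(\lambda u)$ is real analytic on $[-1,1]$ for each $u\in\cU$; and the loop linearized at zero input,
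\begin{equation}
\Lambda=I-W\,\mathrm{diag}\big(\Phi_1^{a_1},\ldots,\Phi_1^{a_M}\big),\qquad (a_1,\ldots,a_M)=V(0),
\label{eq:loop}
\end{equation}
has a bounded causal time-invariant inverse. Every feedforward network is stable.

\subsection{The universality criterion}

\begin{definition}
A \emph{trapping space} is a finite-dimensional space $E$ of bounded real exponential polynomials on $\R_-$ that contains the constants and a non-constant signal, and satisfies $\Phi(V)\in E$ for every admissible $V\in E$.

A \emph{mute mode} is a number $s_0\in\C_+$ such that $H_n^a(s_1,\ldots,s_n)=0$ for all $n\geq2$, all $a\in\cD$ and all $s_j\in\C_+$ with $s_1+\cdots+s_n=s_0$.
\end{definition}

For example, a device has a trapping space if it passes all biased sinusoids of one frequency without generating harmonics. A mute mode is a frequency that never occurs as a nonlinear mixing product. It is the analog of a right half-plane zero of a linear plant. The main result is the following.

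\begin{theorem}
\label{thm:main}
For a device with memory, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The device is universal.
\item[(b)] The filter $y_t=(u^1_t)^2$, which squares the first input, is a uniform limit of stable networks, with feedback allowed.
\item[(c)] The steady-state characteristic is not affine, there is no trapping space, and there is no mute mode.
\end{enumerate}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for every device.
\end{theorem}

A trapping space always shows up in the response to a single exponential.

\begin{lemma}
\label{lem:harmonic}
If a device has a trapping space, then there is $s\in\C_+\setminus\{0\}$ such that $H_n^a(s,\ldots,s)=0$ for all $n\geq2$ and all $a\in\cD$.
\end{lemma}

All three obstructions can therefore be excluded by one test.

\begin{corollary}
\label{cor:SHG}
A device with memory is universal if for every $s\in\C_+$ there is a bias $a\in\cD$ with $H_2^a(s,s)\neq0$.
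\end{corollary}

\subsection{Exactly solvable switch models}

The general one-state model that is linear in the state and nonlinear in the input is
\begin{equation}
\dot P_t=K(V_t)\big(p(V_t)-P_t\big),\qquad Y_t=c(V_t)P_t+d(V_t),
\label{eq:switch}
\end{equation}
where $K>0$ and $K,p,c,d$ are analytic on $\cD$. A two-state switch with transition rates $k_{01}$ and $k_{10}$ has $K=k_{01}+k_{10}$ and $p=k_{01}/K$. As in \cite{NN25}, the steady-state solution is
\begin{equation}
P_t=\int_{-\infty}^te^{-\int_\tau^tK(V_\theta)d\theta}K(V_\tau)p(V_\tau)\,d\tau
\label{eq:solution}
\end{equation}
and has fading memory. The formula extends holomorphically to small complex perturbations of $V$, so \eqref{eq:switch} is a device on all of $\cD$. It has $\phi=cp+d$ and
\begin{equation}
H_1^a(s)=c'p+d'+\frac{cp'K}{s+K},
\label{eq:H1}
\end{equation}
with all coefficients evaluated at $a$. If $cp'\equiv0$ then $Y_t=\phi(V_t)$, and the device is clearly not universal. Otherwise it has memory. Theorem \ref{thm:main} thus covers the whole class, and in most cases it takes a simple form.

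\begin{corollary}
\label{cor:switch}
Suppose that $cp'\not\equiv0$ and that $\phi$ is not a rational function. Then \eqref{eq:switch} fails to be universal if and only if its output has the form
\[
Y_t=C(s_0P_t-\dot P_t)+C_0+C_1V_t
\]
for real constants $C,C_0,C_1$ and $s_0>0$.
\end{corollary}

\subsection{The depth required by the dynamic molecular switch}

The DMS with its current as the output is the case $c=I^{AB}-I^{\overline{AB}}$, $d=I^{\overline{AB}}$ of \eqref{eq:switch}. Here $I^{AB}$ and $I^{\overline{AB}}$ are the currents in the non-protonated and protonated states. The rates in \cite[\S2.1]{NN25} have the form
\begin{align*}
k_{01}&=(1-n^{AB})\varrho_{+,1}+n^{AB}\varrho_{+,0},\qquad
k_{10}=(1-n^{\overline{AB}})\varrho_{-,1}+n^{\overline{AB}}\varrho_{-,0},\\
\varrho_{\pm,j}(v)&=\varrho\exp\big(-(v-E_j\pm\lambda_r)^2/\vartheta_j\big),
\end{align*}
with real $E_j$ and positive $\varrho,\lambda_r,\vartheta_j$. For either state $S\in\{AB,\overline{AB}\}$, the integrals given there for the bridge population and the current can be written as
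\begin{align*}
n^S(v)&=\frac{\gamma_LQ^S(-\eta v)+\gamma_RQ^S((1-\eta)v)}{\gamma_L+\gamma_R},\\
I^S(v)&=I^S_\infty\big[\widetilde Q^S((1-\eta)v)-\widetilde Q^S(-\eta v)\big].
\end{align*}
Here $Q^S$ is the distribution function of the sum of a Cauchy variable, from the Lorentzian line shape, and an independent logistic variable, from the Fermi function. For $\widetilde Q^S$ an independent Gaussian variable is added. Also $I_\infty^{\overline{AB}}=\kappa I_\infty^{AB}$, and both constants are positive. We assume that $0<\eta<1$, $\kappa\neq1$ and $\gamma_L,\gamma_R>0$. The experimental values in \cite[Table 1]{NN25} satisfy these conditions.

\begin{theorem}
\label{thm:DMS}
For any open interval $\cD$ of operating voltages, two-layer feedforward networks of identical DMSs approximate every fading memory filter, uniformly over $u\in\cU$ and $t\in\R$. One layer is not sufficient, for the DMS or for any other model of the form \eqref{eq:switch}.
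\end{theorem}

\section{Discussion}
\label{sec:discussion}

This section illustrates the criterion, describes its limits and mentions some open problems.

A damped particle $\ddot x+\gamma\dot x+U'(x)=V$, with $Y=x$ and $\gamma>0$, is a device near any non-degenerate minimum of an analytic potential $U$. It has
\[
H_1^a(s)=\frac1{s^2+\gamma s+U''},\qquad H_2^a(s,s)=-\tfrac12U'''\,H_1^a(s)^2H_1^a(2s),
\]
with the derivatives of $U$ taken at the equilibrium. It is therefore universal exactly when $U$ is not quadratic.

Next let $Y=G_2\,\psi(G_1V)$, where $\psi$ is analytic and not affine, and $G_1,G_2$ are stable proper rational filters with non-constant product. Then
\[
H_2^a(s,s)=\tfrac12\psi''(G_1(0)a)\,G_1(s)^2G_2(2s).
\]
This device is universal exactly when neither filter has a zero in $\C_+$. A zero at the origin makes $\phi$ constant, any other zero of $G_1$ in $\C_+$ gives a trapping space, and any zero of $G_2$ in $\C_+$ is mute.

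The choice $G_1=(s+1)^{-3}$, $G_2=1$ shows that Theorem \ref{thm:main} cannot be proved by first building a filter bank from linearized devices. The linearization of any feedforward network at a constant input is a real polynomial in $G_1$, and $G_1(i\sqrt3)=-1/8$. No linearization can therefore shift the frequency $\sqrt3$ by a quarter of a period. The networks themselves nevertheless approximate every delay.

Universality is the typical case. Adding $\epsilon_2V_t^2+\epsilon_3V_t^3$ to the output of a device with memory adds $\epsilon_2+3\epsilon_3a$ to $H_2^a$. Fix $a$. If the new device fails the test of Corollary \ref{cor:SHG} at $s$, then \eqref{eq:bias} gives $\epsilon_3=-H_3^a(s,s,0)$ and $\epsilon_2+3\epsilon_3a=-H_2^a(s,s)$. So the new device is universal for all $(\epsilon_2,\epsilon_3)$ outside an algebraic curve.

There are exceptions, however, even among two-state switches. On $\cD=(0,1)$ take
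\[
k_{01}(v)=\frac v{1-v},\qquad k_{10}(v)=\frac1{1-v},\qquad Y=P .
\]
This switch is exactly solvable and convergent. It has fading memory, a voltage-dependent time constant and the nonlinear characteristic $v/(1+v)$. Substitution shows that its response to $V_t=a+be^t$ is
\[
P_t=\frac a{1+a}+\frac{b}{2(1+a)}\,e^t .
\]
Thus $\mathrm{span}\{1,e^t\}$ is a trapping space, and no stable network of these switches can square its input. The properties established in \cite{NN25} therefore do not by themselves make a device universal.

The memory hypothesis cannot be weakened to the requirement that the device is not static. The device $\dot x=V-x$, $Y=2xV-x^2$ has $H_1^a=2a$ and $H_2^a(s,s)=(2s+1)/(s+1)^2$, so it satisfies (c). But with $G=(s+1)^{-1}$ it obeys $GY=(GV)^2$. For every feedforward network $(Gy)_t$ is then a function of $(Gu)_t$ alone, and a delay cannot be approximated. We do not classify the degenerate devices whose dynamics are invisible in every linearization.

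In summary, the universality of a device with memory is decided by its response to exponential polynomials, and for this question the squarer is as hard as any fading memory filter. Like the classical theorems for static networks, these are density results for identical noise-free units and ideal linear connections. They give no bounds on the number of devices or the size of the gains. Such bounds, the effect of noise and device mismatch, and the least sufficient depth for a general device remain open.

\section{Methods}
\label{sec:methods}

This section contains the proofs of the results in \S\ref{sec:results}. In Theorem \ref{thm:main} the implication (a)$\Rightarrow$(b) is immediate.

\subsection{Proof of Theorem \ref{thm:main}: (c) implies (a)}

By analyticity in $a$, there is a bias $a$ at which $\phi''(a)\neq0$ and $H_1^a$ is non-constant. Fix it and drop the superscript $a$. We will use the following observation twice.

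\begin{itemize}
\item[(T)] Let $E$ be a finite-dimensional space of bounded real exponential polynomials on $\R_-$ that properly contains the constants. If $\Phi_n(E,\ldots,E)\subseteq E$ for all $n$, then $E$ is a trapping space.
\end{itemize}
Indeed, for admissible $V\in E$, the signal $\Phi(a+\lambda(V-a))$ lies in $E$ for small $\lambda$, and hence for $\lambda=1$ by analytic continuation.

\medskip\noindent
\textbf{Step 1: Functionals and symbols.}
Let $X=C(\cK;\C)$. For $F\in X$ and $u\in\cK$, let $F[u]$ be the signal $t\mapsto F(\sigma_tu)$ on $\R_-$. The delays
\[
(T_\theta F)(u)=F(\sigma_{-\theta}u),\qquad\theta\geq0,
\]
form a strongly continuous semigroup of contractive algebra homomorphisms of $X$. Let $-D$ be its generator, so that $(DF)[u]=\frac d{dt}F[u]$. For $\re\lambda>0$ put $R_\lambda=\int_0^\infty e^{-\lambda\theta}T_\theta\,d\theta$. If $\mathcal Y\subseteq X$ is a closed delay-invariant subspace, let $\mathcal Y^\infty$ consist of its elements that lie in the domain of every power of $D$. This space is invariant under $D$ and the delays, and mollification shows that it is dense in $\mathcal Y$.

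For a non-empty index set $S$ write $s_S=\sum_{j\in S}s_j$. Let $\cR_n$ be the ring obtained from $\C[s_1,\ldots,s_n]$ by inverting all $s_S+\lambda$ with $\re\lambda>0$. We call its elements \emph{symbols}. This ring acts on the smooth functions $\Psi:[0,\infty)^n\to X$ with bounded derivatives of all orders. The variable $s_j$ acts as $-\partial/\partial\theta_j$, and
\[
\big((s_S+\lambda)^{-1}\Psi\big)(\theta)=\int_0^\infty e^{-\lambda\tau}\Psi(\theta+\tau\mathbf 1_S)\,d\tau ,
\]
where $\mathbf 1_S$ is the indicator vector of $S$. For $r\in\cR_n$ and $F_1,\ldots,F_n\in X^\infty$ define
\[
r\langle F_1,\ldots,F_n\rangle=(r\Psi)(0),\qquad\text{where }\Psi(\theta)=\prod_jT_{\theta_j}F_j .
\]
For example, the monomial $s_1^{\alpha_1}\cdots s_n^{\alpha_n}$ gives $\prod_jD^{\alpha_j}F_j$. The following rules hold.
\begin{itemize}
\item[(S1)] The operation commutes with delays and takes values in $X^\infty$. Applying $D$ to the $j$th argument multiplies $r$ by $s_j$. Applying $D$ to the result multiplies $r$ by $s_1+\cdots+s_n$.
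\item[(S2)] Substituting $r'\langle G_1,\ldots,G_k\rangle$ for one argument gives the operation with symbol
\[
r(\ldots,z_1+\cdots+z_k,\ldots)\,r'(z_1,\ldots,z_k).
\]
\item[(S3)] Let $\mathcal Y,\mathcal Z$ be closed subspaces, with $\mathcal Y$ delay-invariant. The symbols that map $(\mathcal Y^\infty)^n$ into $\mathcal Z$ form an ideal of $\cR_n$.
\end{itemize}
The action commutes with translations, so $(r\Psi)(\theta)=r\langle T_{\theta_1}F_1,\ldots,T_{\theta_n}F_n\rangle$. This gives (S1). It also gives (S3), because derivatives and integrals of a $\mathcal Z$-valued function are $\mathcal Z$-valued. Rule (S2) is the chain rule for the restriction to the diagonal on which the $k$ new delays are equal. The same calculus applies to signals on $\R_-$ with bounded derivatives of all orders.

Solving the fixed point equation for \eqref{eq:fixed-point} order by order shows that $\Phi_n$ is a finite linear combination of compositions of pointwise products and operators $R_\lambda$. It therefore defines a bounded $n$-linear map on $X$ that commutes with delays and satisfies
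\[
\Phi_n(F_1,\ldots,F_n)[u]=\Phi_n(F_1[u],\ldots,F_n[u]).
\]
By (S2), $H_n\in\cR_n$, and on $X^\infty$ the map $\Phi_n$ is the operation with symbol $H_n$. Let $N_n$ be a polynomial that equals $H_n$ times a product of factors $s_S+\lambda$ with $\re\lambda>0$. Note that $N_2\neq0$ by \eqref{eq:bias}.

The output of a feedforward network at time $0$ is a real element of $X$, by fading memory and induction over the devices. These elements form a real vector space. Let $\cA$ be its closed complex span. We have to prove that $\cA=X$.

The space $\cA$ is closed under conjugation and contains the constants and the functionals $U^j(u)=u^j_0$. If $F_1,\ldots,F_n$ are network outputs, then so is $\Phi(a+\sum_j\epsilon_jF_j)$ for small real $\epsilon_j$. We differentiate with respect to these weights, as in \cite{LLPS93}. The difference quotients converge uniformly, so
\begin{equation}
\Phi_n(\cA,\ldots,\cA)\subseteq\cA,\qquad n\geq1 .
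\label{eq:invariance}
\end{equation}
It is not yet known that $\cA$ is delay-invariant. We therefore introduce
\[
\cA_-=\{F:T_\theta F\in\cA\text{ for all }\theta\geq0\},\qquad
\cA_+=\overline{\mathrm{span}}\{T_\theta F:F\in\cA,\ \theta\geq0\}.
\]
Both spaces are closed, contain the constants, and are invariant under delays and conjugation. They satisfy $\cA_-\subseteq\cA\subseteq\cA_+$, and \eqref{eq:invariance} also holds for $\cA_-$.

\medskip\noindent
\textbf{Step 2: A consequence of stability.}
\emph{Put $H=H_1$. The functions $H(s_1)$, $H(s_2)$ and $H(s_1+s_2)$ generate the field $\C(s_1,s_2)$.}

These three functions define a generically finite rational map. In characteristic zero, the degree of the corresponding field extension is the number of points in a general fibre \cite[Proposition 7.16]{Harris92}. It suffices to find a non-empty open subset of $\C^2$ whose points are alone in their fibres.

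Choose a disc $\Omega$ on which all solutions $s'$ of $H(s')=H(s)$ are given by finitely many holomorphic branches $s'=\chi(s)$. Suppose that two branches satisfy
\[
H(\chi_1(s_1)+\chi_2(s_2))\equiv H(s_1+s_2).
\]
Differentiating in $s_1$ and in $s_2$ and comparing gives $\chi_1'(s_1)=\chi_2'(s_2)$. So $\chi_j(s)=\zeta s+b_j$ for constants $\zeta\neq0$ and $b_j$, and
\[
H(\zeta s+b_1)=H(\zeta s+b_2)=H(\zeta s+b_1+b_2)=H(s).
\]
A non-constant rational function has no non-zero period, so $b_1=b_2=0$. Multiplication by $\zeta$ then permutes the poles of $H$. There is at least one pole, since $H$ is proper and non-constant. All poles have negative real part, so their sum is non-zero. This forces $\zeta=1$.

For every pair of branches other than the identity pair, the equation $H(\chi_1(s_1)+\chi_2(s_2))=H(s_1+s_2)$ therefore holds only on a proper analytic subset of $\Omega^2$. Removing these subsets and the polar set leaves the required open set.

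\medskip\noindent
\textbf{Step 3: A quadratic operation that accepts delayed signals.}
\emph{There is a non-zero $q\in\cR_2$ with $q\langle\cA_+^\infty,\cA_+^\infty\rangle\subseteq\cA_-$.}

Let $\mathcal S=\C[H(s_1),H(s_2),H(s_1+s_2)]$. For $\rho\in\mathcal S$, the operation with symbol $\rho H_2$ is a linear combination of the maps $(F,G)\mapsto\Phi_1^k\Phi_2(\Phi_1^iF,\Phi_1^jG)$, where the superscripts now denote powers. It extends uniquely to a bounded bilinear map $B_\rho$ on $X$, and $B_\rho(\cA,\cA)\subseteq\cA$ by \eqref{eq:invariance}.

Let $-\lambda$ be a pole of $H$ and put $\xi=(s+\lambda)^{-1}$. As a function of $\xi$, $H$ has a pole at infinity. Thus $H=h_1(\xi)/h_2(\xi)$ for polynomials with $e=\deg h_1>\deg h_2$. The relation $h_1(\xi)-Hh_2(\xi)=0$ expresses every power of $\xi$ as a combination of $1,\ldots,\xi^{e-1}$ with coefficients in $\C[H]$.

Put $\xi_j=(s_j+\lambda)^{-1}$. By Step 2, the finitely many functions $\xi_1^i\xi_2^j$ with $i,j<e$ are quotients of elements of $\mathcal S$. Let $\rho\neq0$ be a common denominator. Then $\rho\,\xi_1^i\xi_2^j\in\mathcal S$ for \emph{all} $i,j\geq0$, and so
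\[
B_\rho(R_\lambda^iF,R_\lambda^jG)=B_{\rho\xi_1^i\xi_2^j}(F,G)\in\cA\qquad\text{for all }F,G\in\cA .
\]

The closed span of the $R_\lambda^iF$ contains every $T_\theta F$. Indeed, if a continuous linear functional $\ell$ annihilates all $R_\lambda^iF$, then the Laplace transform of the bounded continuous function $\theta\mapsto\ell(T_\theta F)$ vanishes to all orders at $\lambda$, and this function is zero. Hence $B_\rho(\cA_+,\cA_+)\subseteq\cA$. Since $B_\rho$ commutes with delays, these values lie in $\cA_-$. Take $q=\rho H_2$.

\medskip\noindent
\textbf{Step 4: Instantaneous multiplication.}
\emph{There is a non-zero polynomial $\mu(z_1,\ldots,z_J)$ such that}
\begin{equation}
F\cdot\mu\langle G_1,\ldots,G_J\rangle\in\cA_-\qquad\text{for all }F\in\cA_-,\ G_j\in\cA_-^\infty .
\label{eq:multiplier}
\end{equation}
The statement is modelled on polynomial identities for vector fields on the line, where an alternating sum of iterated brackets acts as multiplication by a Wronskian \cite{Razmyslov94}.

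Call a symbol \emph{available} if it maps arguments from $\cA_-^\infty$ into $\cA_-$. The available symbols in each number of variables form an ideal. They are closed under the substitution (S2), and they include all the $N_n$. Define
\begin{align*}
\Sigma_{\rm in}&=\{s\in\C:N_n(s,\cdot)\equiv0\text{ for all }n\geq2\},\\
\Sigma_{\rm out}&=\{s\in\C:N_n\text{ vanishes on }s_1+\cdots+s_n=s\text{ for all }n\geq2\}.
\end{align*}
The zero set of $N_2$ contains only finitely many lines. Both sets are therefore finite, and there is $n_0\geq2$ such that neither changes if only $2\leq n\leq n_0$ is considered.

Neither set meets $\C_+$. A point of $\Sigma_{\rm out}\cap\C_+$ would be a mute mode, because \eqref{eq:bias} and analyticity carry the vanishing to every bias. A point $s\in\Sigma_{\rm in}\cap\C_+$ would be non-zero, because $H_2(0,0)\neq0$. All $\Phi_n$ would then preserve the real span of $1$, $\re e^{st}$ and $\im e^{st}$, which would be a trapping space by (T). Let $\beta$ be a polynomial whose zero set is $\Sigma_{\rm in}\cup\Sigma_{\rm out}$.

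Let $\delta$ bound the degrees of $N_2,\ldots,N_{n_0}$. Put $J=2n_0(2\delta+1)$ and $z_*=z_1+\cdots+z_J$. For each non-empty $S\subseteq\{1,\ldots,J\}$, repeated substitution of $N_2$ into itself gives a non-zero available polynomial $f_S$ in the variables $(z_j)_{j\in S}$. For a singleton take $f_S=1$. Set
\[
\mu_0(z)=\prod_{i<j}(z_i-z_j)\prod_Sf_S .
\]
We claim that at each point $(s,z)\in\C^{1+J}$ with $\mu_0(z)\beta(s)\beta(s+z_*)\neq0$, some available polynomial in $1+J$ variables is non-zero.

Fix such a point. Choose $n,n'\in\{2,\ldots,n_0\}$ such that $N_n(s,\cdot)\not\equiv0$ and $N_{n'}$ does not vanish identically on the hyperplane where its arguments sum to $s+z_*$. Put $k=n+n'-2$ and consider
\[
\Theta(Z_1,\ldots,Z_{k-1})=N_n(s,Z_1,\ldots,Z_{n-1})\,N_{n'}(s+Z_1+\cdots+Z_{n-1},Z_n,\ldots,Z_k),
\]
where $Z_k=z_*-Z_1-\cdots-Z_{k-1}$. The first factor is a non-zero polynomial. So is the second, because its arguments range over the whole hyperplane. Thus $\Theta$ is non-zero and has degree at most $2\delta$.

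The numbers $z_j$ are distinct. Choose $k-1$ disjoint groups of $2\delta+1$ of them. Then $\Theta$ cannot vanish on the Cartesian product of these groups, so $\Theta(z_{i_1},\ldots,z_{i_{k-1}})\neq0$ for some distinct indices. Let $S$ be the non-empty set of all remaining indices, so that $Z_k=z_S$. The expression
\[
N_n(s,z_{i_1},\ldots,z_{i_{n-1}})\;
N_{n'}(s+z_{i_1}+\cdots+z_{i_{n-1}},z_{i_n},\ldots,z_{i_{k-1}},z_S)\;f_S
\]
is non-zero at our point. As a polynomial in $(s,z)$ it is available, since it arises by substituting $N_n$ and $f_S$ into the first and last arguments of $N_{n'}$. This proves the claim.

Hilbert's Nullstellensatz states that a polynomial vanishing at all common zeros of an ideal has a power in that ideal. Hence $(\mu_0(z)\beta(s)\beta(s+z_*))^l$ is available for some $l\geq1$. The zeros of $\beta$ have negative real part, so $\beta(s)\beta(s+z_*)$ is a unit of $\cR_{1+J}$. Therefore $\mu=\mu_0^l$ is available as a symbol in all the variables $(s,z)$. It does not involve $s$, so this is \eqref{eq:multiplier} for $F\in\cA_-^\infty$. The general case follows by density.

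\medskip\noindent
\textbf{Step 5: The input generates a clock.}
The set $\mathcal Z=\{G\in X:G\cA_-\subseteq\cA_-\}$ is a closed algebra. It contains the constants, is closed under conjugation, and is contained in $\cA_-$. Substitute the symbol $q$ of Step 3 into every argument of $\mu$ and clear denominators. By (S2) and (S3), this gives a non-zero polynomial $\nu$ in $2J$ variables with
\begin{equation}
\nu\langle F_1,\ldots,F_{2J}\rangle\in\mathcal Z\qquad\text{for all }F_j\in\cA_+^\infty .
\label{eq:generators}
\end{equation}
Let $\cM$ be the closed algebra generated by the constants, the elements \eqref{eq:generators} and their conjugates. It is delay-invariant by (S1), and $\cM\subseteq\mathcal Z\subseteq\cA$.

Fix a non-constant history $u\in\cK$. We show that for each $k$ the map
\[
\cA_+^\infty\to\C^{k+1},\qquad F\mapsto\big(F(u),DF(u),\ldots,D^kF(u)\big),
\]
is onto. Otherwise some non-zero polynomial $\pi$ satisfies $(\pi(D)F)(u)=0$ for all $F\in\cA_+^\infty$. Applying this to $T_\theta F$ gives $\pi(d/dt)F[u]=0$ on $\R_-$. The bounded solutions of this equation form a finite-dimensional space. By density it contains $F[u]$ for every $F\in\cA_+$. Then $\{F[u]:F\in\cA\text{ real}\}$ is a trapping space by \eqref{eq:invariance} and (T), contrary to (c).

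The polynomial $(s_1+\cdots+s_{2J})\nu$ is non-zero, and the derivatives of the $F_j$ at $u$ can be prescribed freely. Hence some element $G$ of the form \eqref{eq:generators} has $DG(u)\neq0$. The derivative of $G[u]$ is then non-zero on an interval $[-\tau,0]$ with $\tau>0$. For $t$ in this interval, the signal $(G[u]-G[u]_t)^j$ vanishes at $t$ to order exactly $j$. Taking polynomials in $G$, we obtain the following.
\begin{itemize}
\item[(C)] At any $t\in[-\tau,0]$, the value and any finite number of derivatives of a signal in $\{G'[u]:G'\in\cM^\infty\}$ can be prescribed freely.
\end{itemize}

\medskip\noindent
\textbf{Step 6: Separation.}
\emph{The algebra $\cM$ separates each non-constant history from every other history.}

Let $u$ be non-constant, and suppose that all elements of $\cM$ agree at $u$ and at some $u'\neq u$. By delay invariance, $G[u]=G[u']$ for all $G\in\cM$. Write $\Delta F=F[u]-F[u']$, and expand
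\[
\nu=\sum_\alpha\pi_\alpha(s_1)s_2^{\alpha_2}\cdots s_{2J}^{\alpha_{2J}} .
\]
For $F\in\cA_+^\infty$ and $G_j\in\cM^\infty$ we have $\nu\langle F,G_2,\ldots,G_{2J}\rangle\in\cM$. Comparing its values at $u$ and $u'$ gives
\[
\sum_\alpha\big(\pi_\alpha(d/dt)\Delta F\big)_0\prod_{j\geq2}(D^{\alpha_j}G_j)(u)=0 .
\]
Let $\pi$ be one of the non-zero $\pi_\alpha$. By (C), $(\pi(d/dt)\Delta F)_0=0$. Using delays and density as in Step 5, we get
\begin{equation}
\pi(d/dt)\,\Delta F=0\quad\text{on }\R_-,\qquad\text{for all }F\in\cA_+ .
\label{eq:difference}
\end{equation}

Choose $i$ such that $w=\Delta U^i=u^i-u'^{\,i}$ is non-zero. By \eqref{eq:difference}, $w$ is a bounded exponential polynomial. Let $s_0\in\C_+$ be one of its exponents. For $n\geq2$, apply \eqref{eq:difference} to $F=\Phi_n(U^i,G_2,\ldots,G_n)\in\cA$. This shows that the symbol $r=\pi(s_1+\cdots+s_n)H_n$ satisfies
\begin{equation}
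r\langle w,G_2[u],\ldots,G_n[u]\rangle=0\qquad\text{for all }G_j\in\cM^\infty .
\label{eq:annihilation}
\end{equation}
By (S1), property \eqref{eq:annihilation} is preserved when $r$ is multiplied by any of $s_2,\ldots,s_n$ or by $s_1+\cdots+s_n$. These generate the polynomial ring. So \eqref{eq:annihilation} holds for the polynomial
\[
\pi(s_1+\cdots+s_n)N_n=\sum_\alpha\widetilde\pi_\alpha(s_1)s_2^{\alpha_2}\cdots s_n^{\alpha_n}.
\]
By (C), every $\widetilde\pi_\alpha(d/dt)w$ vanishes on $[-\tau,0]$, and hence identically. Thus $\widetilde\pi_\alpha(s_0)=0$ for all $\alpha$. Since $\pi(s_0+s_2+\cdots+s_n)$ is a non-zero polynomial, $N_n(s_0,\cdot)\equiv0$. This holds for all $n\geq2$, so $s_0\in\Sigma_{\rm in}\cap\C_+$. That set is empty by Step 4, a contradiction.

\medskip\noindent
\textbf{Step 7: Conclusion.}
By the Stone--Weierstrass theorem, $\cM$ consists of all continuous functions that are constant on each class of histories that $\cM$ does not separate. By Step 6, $\cM$ therefore contains every $F\in X$ that vanishes on the closed set $\cK_0$ of constant histories. So does $\cA$.

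On $\cK_0$ we have $\Phi_2(F,G)=\frac12\phi''(a)FG$. The restrictions of the elements of $\cA$ to $\cK_0$ thus form an algebra. It contains the constants and the coordinates, so it is dense in $C(\cK_0;\C)$. Given a real $F\in X$ and $\epsilon>0$, choose a real $G\in\cA$ with $|F-G|\leq\epsilon$ on $\cK_0$. By Tietze's theorem, $F-G$ is within $\epsilon$ of a continuous function that vanishes on $\cK_0$. Hence $F\in\cA$, and $F$ is a uniform limit of network outputs. Time invariance makes the approximation uniform over $t\in\R$.

\subsection{Proof of Theorem \ref{thm:main}: (b) implies (c)}

Set all inputs other than the first to zero, and write $u$ for the first.

\medskip\noindent
\textbf{Affine characteristic.}
Suppose that $\phi$ is affine. A constant input $u$ gives constant voltages, and by \eqref{eq:network}, $(I-\phi'W)V$ is affine in $u$. The matrix $I-\phi'W$ is the restriction of $\Lambda$ to constants, so it is invertible. The output is therefore affine in $u\in[-1,1]$ and cannot approximate $u^2$. By \eqref{eq:bias}, this also covers a mute mode $s_0=0$.

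\medskip\noindent
\textbf{Invariant spaces.}
Let $E$ be a closed real space of signals that contains the constants. Suppose that $\Phi$ maps the admissible elements of $E$ into $E$. Differentiation shows that all $\Phi_n^a$ preserve $E$, so $\Lambda E^M\subseteq E^M$. Suppose also that
\begin{equation}
\Lambda^{-1}E^M\subseteq E^M
\label{eq:inverse}
\end{equation}
for every stable network.

For an input $u\in E$, expand $V(\lambda u)=\sum_k\lambda^kV_{(k)}$. Equation \eqref{eq:network} gives $\Lambda V_{(1)}=Bu$. For $k\geq2$ it expresses $\Lambda V_{(k)}$ through the maps $\Phi_n^{a_j}$ applied to components of $V_{(1)},\ldots,V_{(k-1)}$. By induction, $V_{(k)}\in E^M$ for all $k$. Analytic continuation gives $V(u)\in E^M$, so the output lies in $E$. After rescaling $u$, statement (b) therefore implies that
\begin{equation}
u^2\in E\qquad\text{for every Lipschitz signal }u\in E .
\label{eq:square}
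\end{equation}
Each remaining obstruction provides such a space $E$ for which \eqref{eq:square} is false.

\medskip\noindent
\textbf{Trapping space.}
The operator $\Lambda$ is injective on signals on $\R_-$, because its inverse is causal. Since $E$ is finite-dimensional, \eqref{eq:inverse} follows. All elements of $E$ are Lipschitz. For non-constant $u\in E$, \eqref{eq:square} would place the linearly independent signals $u,u^2,u^4,\ldots$ in $E$, which is impossible.

\medskip\noindent
\textbf{Mute mode $s_0=i\omega$ with $\omega\neq0$.}
Let $E'$ be the space of real signals of period $2\pi/|\omega|$, and let $\ell(w)$ be the Fourier coefficient of $w$ at frequency $\omega$. For $a\in\cD$ and trigonometric polynomials $w\in E'$,
\begin{equation}
\ell(\Phi_1^aw)=H_1^a(s_0)\ell(w),\qquad\ell(\Phi_n^a(w,\ldots,w))=0\quad(n\geq2).
\label{eq:mute}
\end{equation}
By density this holds for all $w\in E'$. Analytic continuation along $a+\lambda w$ gives
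\[
\ell(\Phi(a+w))=H_1^a(s_0)\ell(w)
\]
whenever $a+w$ is admissible. Hence $\Phi$ preserves $E=\{w\in E':\ell(w)=0\}$.

By time invariance, $\Lambda$ is a bijection of $(E')^M$. It induces a surjection of the finite-dimensional space $(E'/E)^M$ onto itself. This induced map is then injective, which proves \eqref{eq:inverse}. The signal $u_t=\cos2\omega t+\cos3\omega t$ violates \eqref{eq:square}.

\medskip\noindent
\textbf{Mute mode with $\re s_0>0$.}
Let $E'$ be the space of real signals on $\R$ that are constant on $\R_-$, and put
\[
\ell(w)=\int_0^\infty e^{-s_0t}(w_t-w_0)\,dt .
\]
Every admissible element of $E'$ has the form $a+w$ with $a\in\cD$ and $w=0$ on $\R_-$. We check \eqref{eq:mute} for such $w$. The first identity is the convolution theorem.

For the second, let $w\in C_c^\infty(0,\infty)$ have Laplace transform $\widehat w$, and put $s_j=\re s_0/n+i\omega_j$. Laplace inversion in each argument gives
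\[
e^{-t\re s_0}\,\Phi_n^a(w,\ldots,w)_t=\frac1{(2\pi)^n}\int_{\R^n}H_n^a(s_1,\ldots,s_n)\prod_j\widehat w(s_j)\,e^{i(\omega_1+\cdots+\omega_n)t}\,d\omega .
\]
Here $H_n^a$ is bounded, $\widehat w$ decays rapidly, and the left side is integrable in $t$. Its Fourier transform at $\im s_0$ is $\ell(\Phi_n^a(w,\ldots,w))$. By Fourier inversion, this is a constant times the integral of $H_n^a\prod_j\widehat w(s_j)$ over the set $s_1+\cdots+s_n=s_0$, where $H_n^a$ vanishes. A general $w$ is a limit of uniformly bounded elements of $C_c^\infty(0,\infty)$, uniformly on each half-line $(-\infty,T]$. Causality and dominated convergence complete the proof of \eqref{eq:mute}.

As in the previous case, $\Phi$ preserves $E=\{w\in E':\ell(w)=0\}$. The inverse $\Lambda^{-1}$ is causal and time-invariant, so it preserves $(E')^M$, and \eqref{eq:inverse} follows as before. Finally, take a non-zero real $\psi\in C_c^\infty(0,\infty)$ supported where $\re e^{-s_0t}>0$, and set
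\[
u=(d/dt-s_0)(d/dt-\bar s_0)\psi .
\]
Then $u$ is real and non-zero, $\ell(u)=0$ and $\re\ell(u^2)>0$. This violates \eqref{eq:square}.

\subsection{Proof of Lemma \ref{lem:harmonic}}

Order $\C$ lexicographically, first by real part and then by imaginary part. Let $s$ be the largest exponent that occurs in the trapping space $E$. The exponents lie in $\C_+$, are closed under conjugation and are not all zero, so $s>0$ in this order.

Choose $w\in E$ in which $s$ occurs, and let $Ct^ke^{st}$ be its term of highest degree with this exponent. The operator $R_\lambda$ preserves the exponent and degree of a term $t^je^{s't}$ and multiplies its leading coefficient by $(s'+\lambda)^{-1}$. The coefficient of $t^{nk}e^{nst}$ in $\Phi_n^a(w,\ldots,w)$ is therefore $C^nH_n^a(s,\ldots,s)$. This signal lies in $E$, and $ns>s$ for $n\geq2$. So the coefficient is zero.

\subsection{Proof of Corollary \ref{cor:SHG}}

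The hypothesis at $s=0$ shows that $\phi$ is not affine. Lemma \ref{lem:harmonic} excludes a trapping space. A mute mode $s_0$ would give $H_2^a(s_0/2,s_0/2)=0$ for all $a$. Hence condition (c) of Theorem \ref{thm:main} holds.

\subsection{Proof of Corollary \ref{cor:switch}}

The device has memory and $\phi$ is not affine. We first exclude a trapping space. Suppose there is one. Take $s$ from Lemma \ref{lem:harmonic} and put $h(a)=H_1^a(s)$. Substitute $V_t=a+\epsilon e^{st}$ into the Volterra series of the state and of the output. The state becomes a power series $\Pi(v)$ in $v-a$, evaluated at $v=V_t$, and \eqref{eq:switch} reads
\[
s(v-a)\Pi'(v)=K(v)\big(p(v)-\Pi(v)\big),\qquad c(v)\Pi(v)+d(v)=\phi(a)+h(a)(v-a).
\]
Work on a subinterval where $c\neq0$, and put $\omega_v(a)=K(v)-s(v-a)c'(v)/c(v)$. Eliminating $\Pi$ gives
\[
\omega_v(a)\,\phi(a)+(v-a)\big(s+\omega_v(a)\big)\,h(a)=K(v)\phi(v)+s(v-a)\,c(v)\,(d/c)'(v).
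\]
By analyticity this holds for all $a$ and $v$ in the subinterval.

Two values $v_1\neq v_2$ give two linear equations for $\phi(a)$ and $h(a)$, whose coefficients and right sides are polynomials in $a$. At $a=v_1$ the determinant is $K(v_1)(v_2-v_1)(s+\omega_{v_2}(v_1))$. It is non-zero for $v_2$ close to $v_1$, since $s+K(v_1)\neq0$. By Cramer's rule $\phi$ is rational, a contradiction.

It remains to find the mute modes. The deviation $e=P-p(V)$ satisfies $\dot e=-K(V)e-\frac d{dt}p(V)$, and $Y=\phi(V)+c(V)e$. Expanding to second order gives, with $s_0=s_1+s_2$,
\[
2H_2^a(s_1,s_2)=\phi''-\frac{s_0cp''}{s_0+K}-p'\Big(c'-\frac{cK'}{s_0+K}\Big)\Big(\frac{s_1}{s_1+K}+\frac{s_2}{s_2+K}\Big).
\]
Let $s_0$ be mute. Then $s_0\neq0$, so this rational function vanishes at infinitely many points of the line $s_1+s_2=s_0$, and hence on all of it. The last factor is non-constant on that line, and $p'\not\equiv0$. Therefore
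\[
c'(s_0+K)=cK',\qquad\phi''=\frac{s_0cp''}{s_0+K}\qquad\text{on }\cD .
\]
At a point where $\phi''\neq0$, the second equation shows that $s_0/(s_0+K)$ is real, so $s_0>0$. The first equation gives $c=C(s_0+K)$ with $C$ real. The second then gives $\phi(v)=Cs_0p(v)+C_0+C_1v$. Substituting into $Y=\phi+c(P-p)$ yields the stated form of the output.

Conversely, for an output of that form, every $H_n^a$ with $n\geq2$ is $C(s_0-s_1-\cdots-s_n)$ times the corresponding transfer function of the state. So $s_0$ is mute. The corollary now follows from Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:DMS}}

We first collect some properties of the model. A Cauchy distribution function extends to a bounded holomorphic function on a strip around $\R$, and convolution preserves this property. So $K,p,c,d$ are analytic on $\R$.

The function $K$ is positive and tends to zero at infinity, so it is non-constant. As $v\to\infty$, both bridge populations tend to $\gamma_R/(\gamma_L+\gamma_R)\in(0,1)$, and
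\[
\varrho_{+,j}(v)/\varrho_{-,j}(v)=e^{-4\lambda_r(v-E_j)/\vartheta_j}.
\]
Thus $p$ is positive and tends to zero at least exponentially. The function $c$ is bounded and tends to $(1-\kappa)I_\infty^{AB}\neq0$. In particular $cp'\not\equiv0$. Adding an independent variable with exponentially small tails does not change the tail asymptotics of a Cauchy variable. Hence, for some $C>0$,
\begin{equation}
v\big(I_\infty^{\overline{AB}}-d(v)\big)\to C\qquad(v\to\infty).
\label{eq:tail}
\end{equation}

\medskip\noindent
\textbf{Two layers suffice.}
We realize the two stages of the construction in \cite{BC85} with one layer each. For real $F\in X$, let $\cL(F)$ be the closed real span of $1$, $F$ and those $\Phi(a+kF)$ for which $a+kF$ takes values in $\cD$. By \eqref{eq:solution}, the map $(a,k)\mapsto\Phi(a+kF)\in X$ is real analytic on $\R^2$. A continuous linear functional that annihilates $\cL(F)$ annihilates this map on an open set, and hence everywhere. By the Hahn--Banach theorem,
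\[
\Phi(a+kF)\in\cL(F)\qquad\text{for all }(a,k)\in\R^2 .
\]
Large voltages may therefore be used in the argument, although they never occur in the networks.

Differentiating at $k=0$ and using \eqref{eq:H1} gives $R_{K(a)}F\in\cL(F)$ whenever $c(a)p'(a)\neq0$. These values of $K(a)$ contain an interval. Uniqueness of the Laplace transform, used as in Step 3, gives $T_\theta F\in\cL(F)$ for all $\theta\geq0$.

Next let $|k|\,\|F\|\leq\frac12$ and apply the voltage $a(1+kF)$ with $a\to\infty$. By \eqref{eq:solution}, the state lies between $0$ and $\sup_{v\geq a/2}p(v)$, which is exponentially small. So \eqref{eq:tail} gives
\[
a\big(I_\infty^{\overline{AB}}-\Phi(a+akF)\big)\to\frac C{1+kF}\qquad\text{uniformly on }\cK .
\]
The limit lies in $\cL(F)$. Differentiating it in $k$ gives $F^n\in\cL(F)$ for all $n$.

The first layer can thus approximate every linear combination of the delayed inputs $T_\theta U^j$. The second layer can approximate every power of such a combination. By polarization, these powers span all polynomials in the delayed inputs. These polynomials are dense by the Stone--Weierstrass theorem.

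\medskip\noindent
\textbf{One layer does not suffice.}
The reason is the limitation of diagonal recurrences described in \cite{Cirone24}. Let $\psi$ be a non-zero $L$-Lipschitz pulse on $[0,1]$, bounded by $1$ and vanishing at both ends. Block $0$ is the pulse followed by one time unit of zero input. Block $1$ is the same two pieces in the opposite order. Let $u^{(ij)}$ be the history whose first component is zero until time $-4$ and then consists of block $i$ followed by block $j$. Its other components are zero.

In a one-layer network, block $i$ transforms the state of a given switch by $P\mapsto\rho P+b_i$. The factor $\rho=\exp(-\int K(V_t)dt)$ is the same for both blocks. The final state for $u^{(ij)}$ is $\rho^2P_{-4}+\rho b_i+b_j$, and neither $P_{-4}$ nor the final voltage depends on $i$ or $j$. The network outputs at time $0$ therefore satisfy
\[
y^{(00)}-y^{(01)}-y^{(10)}+y^{(11)}=0 .
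\]
Choose $\tau$ with $\psi_\tau\neq0$. The functional $F(u)=u^1_{\tau-4}u^1_{\tau-2}$ equals $\psi_\tau^2$ at $u^{(00)}$ and vanishes at the other three histories. Every one-layer network has error at least $\psi_\tau^2/4$ on $F$.

\end{document}
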